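\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\title{Principal submatrices, optimal paving and strong freeness for matrices with small entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that a sequence of tuples of matrices converges strongly, and that every polynomial in them becomes entrywise close to a scalar matrix. We show that there are partitions of the coordinates that are strongly asymptotically free from these matrices. The entries may decay arbitrarily slowly relative to the dimension, a regime in which random partitions fail. As a consequence, any $m$ contractions whose entries are at most $\mu(m,r,\epsilon)$ in modulus have a common paving into $r\geq 2$ blocks of norm at most $2\sqrt{r-1}/r+\epsilon$, in every dimension. The constant is optimal. In particular, three blocks pave such matrices and two do not.
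\end{abstract}

\section{Introduction}

Given $A\in M_n(\C)$ and $S\subset[n]$, let $A_S$ be the principal submatrix with rows and columns in $S$, and let $P_S$ be the corresponding coordinate projection. We write $\|A\|$ for the operator norm, $|A|_\infty$ for the largest modulus of an entry and $\tr$ for the normalized trace. Bourgain and Tzafriri \cite{BT} showed that a zero diagonal contraction has a principal submatrix of proportional size and small norm. Marcus, Spielman and Srivastava \cite{MSS} solved the Kadison-Singer problem by showing that $[n]$ can be partitioned into boundedly many such sets. Ravichandran applied their method directly to principal submatrices and obtained the following estimate.

\begin{theorem}[Ravichandran \cite{Rav}]\label{rav}
Let $A\in M_n(\C)$ be a hermitian contraction of trace zero, and let $0<c\le\frac12$ with $cn$ an integer. There is a set $S$ of size $cn$ such that
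\[\lambda_{\max}(A_S)\le 2\sqrt{c-c^2}.\]
\end{theorem}

This controls one end of the spectrum of one block of one matrix, and the known ways of controlling more lose the constant. For the norm, \cite{Rav} passes to a set of size $c^2n$. Ravichandran and Srivastava \cite{RS} get norm $\epsilon$ on $\epsilon^2n/12$ coordinates of a zero diagonal hermitian contraction, where Theorem \ref{rav} suggests about $\epsilon^2n/4$. Leake and Ravichandran \cite{LR} pave such matrices nontrivially with $16$ blocks, where it suggests three.

It was asked in \cite{Rav} what can be gained by constraining the sizes of the entries. We find that the number $2\sqrt{c-c^2}$ does not improve, but that small entries remove all of the losses just described. Throughout, \emph{weights} are positive numbers with sum $1$.

\begin{theorem}\label{paving}
Fix $m\ge1$, $\epsilon>0$ and weights $c_1,\dots,c_r\le\frac12$. There is a $\mu>0$ with the following property. For every $n$ and all contractions $T_1,\dots,T_m\in M_n(\C)$ with $|T_i|_\infty\le\mu$, there is a partition $S_1,\dots,S_r$ of $[n]$ with $\big||S_j|-c_jn\big|\le\epsilon n+1$ and
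\[\|(T_i)_{S_j}\|\le 2\sqrt{c_j-c_j^2}+\epsilon\qquad\text{for all } i,j.\]
\end{theorem}

The matrices need not be hermitian, and the number of blocks does not depend on $m$. Equal weights give $2\sqrt{r-1}/r+\epsilon$, which is $2\sqrt2/3+\epsilon$ for three blocks. We show in Section \ref{tight} that the bound is optimal. There is a matching statement for restricted invertibility. Put
\[\lambda_\pm(\alpha,c)=\Big(\sqrt{\alpha(1-c)}\pm\sqrt{c(1-\alpha)}\Big)^2 .\]

\begin{theorem}\label{positive}
Fix $m\geq 1$, $\epsilon>0$, $0<\alpha<1$ and weights $c_1,\dots,c_r$. There is a $\mu>0$ with the following property. For every $n$ and all positive contractions $A_1,\dots,A_m\in M_n(\C)$ with $|A_i-\alpha I|_\infty\le\mu$, there is a partition with $\big||S_j|-c_jn\big|\le\epsilon n+1$ such that for all $i,j$,
\begin{align*}
\lambda_{\min}((A_i)_{S_j})&\ge\lambda_-(\alpha,c_j)-\epsilon&&\text{if }c_j\le\alpha,\\
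\lambda_{\max}((A_i)_{S_j})&\le\lambda_+(\alpha,c_j)+\epsilon&&\text{if }c_j\le1-\alpha.
\end{align*}
\end{theorem}

These constants are the ones we would see if the coordinate projections were freely independent of the matrices. Our main theorem says that this can be arranged in the limit, for all polynomials at once.

From now on, matrices and sets depend on a suppressed index, along which $n\to\infty$, and sequences of matrices are bounded in norm. Let $A$ be a sequence of finite tuples in $M_n(\C)$. Let $a$ be a tuple generating a unital $C^*$-algebra $\mathcal A$ with a faithful tracial state $\tau$. We say that $A\to a$ \emph{strongly} if
\[\tr w(A)\to\tau(w(a)),\qquad\|w(A)\|\to\|w(a)\|\]
for every $*$-polynomial $w$. We say that $A\to a$ \emph{entrywise} if, for every such $w$,
\[|w(A)-\tau(w(a))I|_\infty\to0 .\]

\begin{theorem}\label{main}
Suppose that $A\to a$ strongly and entrywise, and let $c_1,\dots,c_r$ be weights. Let $p_1,\dots,p_r$ be the minimal projections of $\C^r$ in the reduced free product $\mathcal A*\C^r$, where $\tau(p_j)=c_j$. There are partitions $S_1,\dots,S_r$ of $[n]$ such that
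\[(A,P_{S_1},\dots,P_{S_r})\to(a,p_1,\dots,p_r)\quad\text{strongly}.\]
The same partitions can be used for finitely many such sequences $A$ of the same sizes, with no assumption on their joint behaviour.
\end{theorem}

The key observation of \cite{Rav} is that the largest eigenvalue of some principal submatrix is bounded by the largest root of a derivative of the characteristic polynomial $\chi[A]$. Under our hypotheses, the limiting distribution of those roots describes the whole spectrum of a submatrix, including its gaps.

\begin{corollary}\label{deriv}
Let $A$ be a sequence of hermitian matrices that converges strongly and entrywise, and let $0<c<1$. Let $\nu_c$ be the limiting root distribution of $\chi^{(n-\lfloor cn\rfloor)}[A]$. There are sets $S$ with $|S|/n\to c$ such that the eigenvalue distribution of $A_S$ tends to $\nu_c$, and the spectrum of $A_S$ tends to $\operatorname{supp}\nu_c$ in Hausdorff distance.
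\end{corollary}

Here is an application in which the size of the entries is unrelated to the dimension. A $q$-regular graph is a non-bipartite Ramanujan graph if all its eigenvalues but the largest have modulus at most $2\sqrt{q-1}$.

\begin{corollary}\label{graphs}
Fix $r\geq 2$ and $\epsilon>0$. If $q$ and the girth are large enough in terms of $r$ and $\epsilon$, the vertices of any $q$-regular non-bipartite Ramanujan graph can be split into $r$ parts with two properties. Every vertex has $(1\pm\epsilon)q/r$ neighbours in each part. In the subgraph induced on each part, all eigenvalues but the largest have modulus at most $(2+\epsilon)\sqrt{q/r}$.
\end{corollary}

\begin{remark}
Strong asymptotic freeness was discovered by Haagerup and Thorbj{\o}rnsen \cite{HT} for Gaussian matrices. Collins and Male \cite{CM} proved it after conjugation by a Haar unitary, whereas in Theorem \ref{main} the basis is given to us. Random coordinate subsets give pavings when the entries are at most $(\log n)^{-1-\gamma}$ \cite{BT,Tropp}, and their relation to free probability is studied in \cite{AF,Kun}. No random choice of this kind works without a rate of decay, see Section \ref{sampling}.

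The closest precedents are in von Neumann algebras. Popa \cite{Popa} constructed free partitions inside ultrapowers of singular maximal abelian subalgebras of II$_1$ factors, and Popa and Vaes \cite{PV} obtained the optimal paving bound $2\sqrt{r-1}/r$ there. That setting ignores operators of vanishing normalized rank, and so ignores outlying eigenvalues. Excluding these is the main point for us.
\end{remark}

The proof has three steps. In Section 2 we find signs that satisfy an operator norm constraint together with many scalar constraints. In Section 3 we use them to build partitions that are free in an entrywise sense. Eigenvectors that violate the free bounds must then span a subspace whose projection has small diagonal. In Section 4 we partition the coordinates in finitely many batches, and split each batch evenly with respect to that subspace.

\section{The method of balanced partitions}

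We use the following principle. It comes from the work of Guo, Fang and Lu \cite{GFL} on the Koml\'os conjecture, in the form given by Karingula and Lovett \cite{KL}. We recall its short proof in the appendix.

\begin{lemma}\label{split}
Let $x$ be an integrable random vector in a closed convex set $K\subset\R^q$. Let $w_1,\dots,w_n\in\R^q$, and suppose that for each $k$ the laws of $x$ and $x+6w_k$ are at total variation distance at most $\frac13$. Then $\Ex x+\sum\xi_kw_k\in K$ for some $\xi\in\{\pm1\}^n$.
\end{lemma}

The first estimate below is, up to its constant, Weaver's form of the theorem of \cite{MSS}. The idea of deriving such estimates from Gaussian measures with determinantal weights is due to Akbas and Sra \cite{AS}. We need both estimates for the same signs.

\begin{proposition}\label{signs}
Let $0<s,\mu\le1$. Let $v_1,\dots,v_n$ be complex vectors of length at most $s$ with $\sum v_kv_k^*\le I$. Let $a_1,\dots,a_q\in\R^n$ have length at most $\mu$, with $\sum_i a_{ik}^2\le1$ for every $k$. There are signs $\xi_k$ such that
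\[\Big\|\sum_k\xi_kv_kv_k^*\Big\|\le127s,\qquad \max_i|\langle a_i,\xi\rangle|\le100\sqrt\mu .\]
\end{proposition}

\begin{proof}
Put $\sigma=30$, $B_k=v_kv_k^*$ and $X(x)=\sum x_kB_k$. For a probability density $f$ on $\R^n$, let $I_k(f)=\Ex(\partial_k\log f)^2$. The two densities below have Gaussian decay and locally Lipschitz first derivatives, so that $I_k(f)=-\Ex\,\partial_k^2\log f$.

Let $\eta=100s$. Let $f$ be proportional to $e^{-|x|^2/2\sigma^2}\det(\eta-X(x))^3$ on the convex set $\{X(x)<\eta\}$, and zero elsewhere. Write $R=(\eta-X)^{-1}$ and $F_k=v_k^*Rv_k\geq 0$. Then
\[\partial_k\log f=-\frac{x_k}{\sigma^2}-3F_k,\qquad \partial_kF_k=F_k^2,\qquad\partial_k(RB_kR)=2F_k\,RB_kR .\]
Since $f\cdot RB_kR$ vanishes on the boundary, integration by parts gives
\[\Ex[x_kRB_kR]=-\sigma^2\,\Ex[F_k\,RB_kR]\le0 .\]
Sum over $k$ and use $\eta R^2=R+RXR$ to get $\eta\,\Ex R^2\le\Ex R$. By Cauchy-Schwarz, $\Ex|Ru|^2\le\eta^{-2}$ for every unit vector $u$. Hence $\Ex F_k^2\le s^4/\eta^2=(s/100)^2$, and
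\[I_k(f)\le\sigma^{-2}+3\cdot10^{-4},\qquad \Ex x_k=-3\sigma^2\Ex F_k\in[-27s,0].\]

Next let $\zeta=100\sqrt\mu$. Put $\varphi(y)=\cos^3\big(\pi(|y|/\zeta-\frac12)_+\big)$ for $|y|<\zeta$, and $\varphi(y)=0$ otherwise. This function is even and log-concave, and $\psi=-(\log\varphi)''$ satisfies $\psi\varphi\le3\pi^2\zeta^{-2}1_{\{|y|>\zeta/2\}}$. Let $g$ be proportional to $e^{-|x|^2/2\sigma^2}\prod_i\varphi(\langle a_i,x\rangle)$. Under the probability measure with the $i$'th factor omitted, $\langle a_i,x\rangle$ has mean zero, and variance at most $\sigma^2\mu^2$ by the Brascamp-Lieb inequality \cite{BL}. So its modulus exceeds $\zeta/2$ with probability at most $0.36\mu$. As $\varphi=1$ on $[-\zeta/2,\zeta/2]$, restoring the factor gives
\[\Ex_g\,\psi(\langle a_i,x\rangle)\le\frac{3\pi^2}{\zeta^2}\cdot\frac{0.36\mu}{0.64}<0.002 .\]
Therefore $I_k(g)=\sigma^{-2}+\sum_ia_{ik}^2\,\Ex_g\psi(\langle a_i,x\rangle)\le\sigma^{-2}+0.002$.

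Let $x,x',x''$ be independent, where $x$ and $-x'$ have density $f$ and $x''$ has density $g$. Put $w_k=(e_k,e_k,e_k)$. The logarithmic derivative of the joint density along $w_k$ is a sum of three independent centered terms, so its second moment is $2I_k(f)+I_k(g)<1/81$. Translation by $6w_k$ thus changes the density by at most $6/9$ in $L^1$. We may apply Lemma \ref{split} to the convex set
\[\{X(x)\le\eta,\quad X(x')\ge-\eta,\quad |\langle a_i,x''\rangle|\le\zeta\text{ for all }i\}.\]
Since $\|X(\Ex x)\|=\|X(\Ex x')\|\le27s$ and $\Ex x''=0$, the result follows.
\end{proof}

We now return to sequences. Call $L$ \emph{null} if $|L|_\infty\to0$. Let $\col(V)$ be the largest length of a column of a rectangular matrix $V$, and call $V$ \emph{thin} if $\col(V)\to0$. For a partition $Y_1,\dots,Y_r$ of $Y\subset[n]$ and weights $c_j$, we write
\[D_j=P_{Y_j}-c_jP_Y .\]

\begin{corollary}\label{linear}
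Fix $Y\subset [n]$, weights $c_1,\dots,c_r$, a matrix $V$ with $n$ columns, and finitely many pairs $L,R\in M_n(\C)$ with $L$ null. There is a partition of $Y$ such that every $LD_jR$ is null and
\[\|VD_jV^*\|\le127r\,\|V\|\col(V).\]
\end{corollary}

\begin{proof}
The vectors $(L_{ik}R_{kl})_k$, indexed by $(i,l)$, have length at most $|L|_\infty\|R\|$, and $\sum_{i,l}|L_{ik}R_{kl}|^2\le\|L\|^2\|R\|^2$. After taking real and imaginary parts and rescaling, Proposition \ref{signs} applies to them and to the columns of $V$. It applies with the same bounds to any subset of the coordinates.

We pass from signs to proportions as in \cite{LSV}. Given a vector in $[0,1]^Y$ with coordinates in $2^{-t}\mathbb Z$, use the signs to move its odd coordinates by $\pm2^{-t}$. This puts them in $2^{1-t}\mathbb Z$, at a cost of $2^{-t}$ times the bounds of the proposition. Iterating, we round any dyadic vector to an indicator within those bounds, and by approximation we can round $c_11_Y$. This gives $Y_1$. Partition $Y\setminus Y_1$ by induction, with weights $c_j/(1-c_1)$. At most $r$ errors add up.
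\end{proof}

We also use this for block matrices in $M_d\otimes M_n$ with $d$ fixed, writing $P_Y$ for $I_d\otimes P_Y$. Applying the corollary to the blocks makes $L(\kappa\otimes D_j)R$ null for all $\kappa\in M_d$. If $V=(V_1\,\cdots\,V_d)$ has $dn$ columns, stacking the $V_i$ vertically gives
\begin{equation}\label{block}
\|V(\kappa\otimes D_j)V^*\|\le C_{d,r}\|\kappa\|\,\|V\|\col(V).
\end{equation}
We say that the partition \emph{balances} $V$ if the left side tends to zero for all $\kappa$ and $j$. By stacking, balancing finitely many thin matrices reduces to balancing one.

\section{Locally free partitions}

Corollary \ref{linear} controls expressions that are linear in the partition. To reach higher degrees we treat a few coordinates at a time, in the spirit of Popa's incremental patching \cite{Popa}.

\begin{lemma}\label{batch}
For every $d$ and $\eta>0$ there is a $\rho\in(0,1)$ with the following property. If $U\in M_d\otimes M_n$ is a null contraction and $Z\subset[n]$, there is a $W\subset Z$ such that $U(P_W-\rho P_Z)U^*$ is null and eventually $\|P_WUP_W\|\le\eta$.
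\end{lemma}

\begin{proof}
Fix $\rho_0\in(0,1)$. Choose $Z'\subset Z$ with $U(P_{Z'}-\rho_0P_Z)U^*$ null, and let $V=P_{Z'}U^*$. The squared lengths of the columns of $V$ are the diagonal entries of $UP_{Z'}U^*$, so $\col(V)^2\le\rho_0+o(1)$. Now choose $W\subset Z'$ so that $U(P_W-\rho_0P_{Z'})U^*$ is null and \eqref{block} holds for $V$. Then
\[\|P_WUP_W\|^2\le\|VP_WV^*\|\le\rho_0+C_{d,2}\sqrt{\rho_0}+o(1).\]
Take $\rho_0$ small and $\rho=\rho_0^2$.
\end{proof}

\begin{proposition}\label{words}
Fix $Y\subset[n]$, weights $c_1,\dots,c_r$, a thin $V$ and a countable family $\mathcal F$ of null matrices. There is a partition of $Y$ that balances $V$ and for which every word
\[F_0D_{j_1}F_1\cdots D_{j_\ell}F_\ell,\qquad F_i\in\mathcal F,\]
is null.
\end{proposition}

\begin{proof}
By a diagonal argument, it is enough to treat finitely many words, and to make their entries eventually smaller than any given positive number.

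For one word, let $U=\operatorname{diag}(F_0,\dots,F_\ell)$, and let $K$ be the block matrix with $D_{j_1},\dots,D_{j_\ell}$ on its superdiagonal. The word is the upper right block of
\[\Phi(K)=U(1-KU)^{-1}.\]
Taking direct sums and rescaling, we arrive at the following problem. We have a null $U\in M_d\otimes M_n$ with $\|U\|\le\frac14$, and contractions $\kappa_j\in M_d$ with $\sum c_j\kappa_j=0$. Given $0<\eta\le\frac12$, we want a partition balancing $V$ such that
\[\limsup|\Phi(K)|_\infty\le\eta,\qquad\text{where }K=\sum_j\kappa_j\otimes P_{Y_j}.\]
For arbitrary $K,K'$ of norm at most $2$ we have
\begin{equation}\label{res}
\|\Phi(K)\|\le\tfrac12,\qquad\Phi(K)-\Phi(K')=\Phi(K')(K-K')\Phi(K).
\end{equation}

We construct sets $Y=Z_0\supset Z_1\supset\cdots$ and partitions of $Y\setminus Z_t$. Let $K_t$ be the matrix $K$ of the partition of $Y\setminus Z_t$. We also construct matrices $K_t'$, supported on the rows and columns in $Y\setminus Z_t$, such that
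\[\|K_t'-K_t\|\le2\eta,\qquad U_t:=\Phi(K_t')\text{ is null}.\]
Start with $K_0'=0$. At step $t$, apply Lemma \ref{batch} to $U_t$ and $Z_t$ to get $W$, and put $Z_{t+1}=Z_t\setminus W$. By Corollary \ref{linear} there is a partition $(W_j)$ of $W$ that balances $V$ and for which, with $\Delta=\sum\kappa_j\otimes P_{W_j}$, both
\[U_t\Delta U_t\qquad\text{and}\qquad U_t\Delta\,(U_tP_{Z_{t+1}}U_t^*)\]
are null. Here we used $\sum c_j\kappa_j=0$. Let $H=P_WU_tP_W$ and define
\[\Delta'=\Delta(1+H\Delta)^{-1},\qquad K'_{t+1}=K'_t+\Delta'.\]
The matrix $\Delta'$ is supported on $W$, and $\|\Delta'-\Delta\|\le2\eta$. Different steps use disjoint sets $W$, so $\|K'_{t+1}-K_{t+1}\|\le2\eta$.

The purpose of this correction is that it makes the update exactly linear:
\[U_{t+1}=U_t+U_t\Delta U_t .\]
Indeed, call the right side $\tilde U$. Then $\tilde U\Delta'=U_t(1+\Delta H)\Delta'=U_t\Delta$, so $\tilde U=(1+\tilde U\Delta')U_t$. Multiplying on the right by $1-K'_tU$ gives $\tilde U(1-K'_{t+1}U)=U$, as claimed. In particular $U_{t+1}$ is null.

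Let $m_t$ be the limit superior of the largest diagonal entry of $U_tP_{Z_t}U_t^*$. Up to null terms,
\[U_{t+1}P_{Z_{t+1}}U_{t+1}^*=U_tP_{Z_{t+1}}U_t^*+U_t\Delta U_tP_{Z_{t+1}}U_t^*\Delta^*U_t^*,\]
and the last term is at most $\frac14U_tP_WU_t^*$. By the choice of $W$,
\[m_{t+1}\le(1-\rho)m_t+\tfrac14\rho\, m_t .\]
As $\rho$ does not depend on $t$, we have $m_T\le\eta^2$ after a fixed number $T$ of steps.

Partition the remaining set $Z_T$ so as to balance $V$. Let $\Delta$ be the associated matrix, so that $K=K_T+\Delta$. By \eqref{res},
\[\Phi(K'_T+\Delta)=U_T+U_TP_{Z_T}\Delta\,\Phi(K_T'+\Delta).\]
By Cauchy-Schwarz, its entries are at most $\eta/2+o(1)$. By \eqref{res} again, it is within $\eta/2$ of $\Phi(K)$ in norm. Finally, $V$ was balanced on each of the $T+1$ pieces, so it is balanced on $Y$.
\end{proof}

Suppose that $A\to a$ entrywise. For a $*$-monomial $w$, write $w^\circ=w(A)-\tau(w(a))I$. Call a partition $(S_j)_{j\in J}$ of $[n]$, with weights $c_j$, \emph{locally free} if $|S_j|/n\to c_j$ and every word
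\begin{equation}\label{alt}
w_0^\circ(P_{S_{j_1}}-c_{j_1})w_1^\circ\cdots(P_{S_{j_\ell}}-c_{j_\ell})w_\ell^\circ,\qquad\ell\ge0,
\end{equation}
is null. When several sequences $A$ are given, we require this for each of them separately. The partition with one cell is locally free.

\begin{corollary}\label{refine}
Let $Y$ be a cell of weight $c$ in a locally free partition, let $c_1,\dots,c_r$ be weights and let $V$ be thin. Then $Y$ can be split into cells of weights $cc_1,\dots,cc_r$, balancing $V$, so that the refined partition is locally free.
\end{corollary}

\begin{proof}
Apply Proposition \ref{words} with $\mathcal F$ the family of words \eqref{alt} of the given partition. Balance the thin row $n^{-1/2}(1,\dots,1)$ along with $V$, which makes the sizes correct. Since $P_{Y_j}-cc_j=D_j+c_j(P_Y-c)$, each word \eqref{alt} of the refined partition is a linear combination of the words in that proposition.
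\end{proof}

Let $\mathcal Q$ be the $C^*$-algebra of bounded sequences of $n\times n$ matrices, modulo those tending to zero in norm. Its norm is $\limsup\|X\|$.

\begin{lemma}\label{kernel}
Let $(S_j)_{j\in J}$ be locally free, and let $\mathcal C\subset\mathcal Q$ be the $C^*$-algebra generated by $A$ and the $P_{S_j}$. There is a $*$-homomorphism $\pi:\mathcal C\to\mathcal A*\C^J$ sending $A$ to $a$ and $P_{S_j}$ to $p_j$. Every element of its kernel is null.
\end{lemma}

\begin{proof}
Write $P=(P_{S_j})_j$. Centering its letters expresses any polynomial $w(A,P)$ as $\sum_jf_jP_{S_j}$ plus a linear combination of terms $P_{S_j}WP_{S_k}$, with $W$ as in \eqref{alt}. These terms are null. The same expansion holds for $w(a,p)$, and freeness gives $f_j=\tau(p_jw(a,p))/c_j$. Hence
\[\tr w(A,P)\to\tau(w(a,p)),\qquad\limsup|w(A,P)|_\infty\le\|w(a,p)\|.\]
The trace of the reduced free product is faithful. Applying the first relation to powers of $w^*w$ therefore gives
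\begin{equation}\label{lower}
\|w(a,p)\|\le\liminf\|w(A,P)\|.
\end{equation}
So $\pi$ exists. By continuity, $\limsup|X|_\infty\le\|\pi(X)\|$ for all $X\in\mathcal C$.
\end{proof}

\section{The barrier method with matrix coefficients}

The barrier method bounds a largest root in terms of the trace of a resolvent. For free sums there is an exact version with matrix coefficients, based on Lehner's method \cite{Leh} and Voiculescu's subordination \cite{Voi}. We include the proof. Let $\mathcal B$ be a second unital $C^*$-algebra with a faithful tracial state, and let $E=\mathrm{id}\otimes\tau:M_d(\mathcal A*\mathcal B)\to M_d$. We write $x>0$ if $x$ is positive and invertible.

\begin{lemma}\label{lehner}
\begin{enumerate}
\item Let $u\in M_d(\mathcal A)$ and $v\in M_d(\mathcal B)$ satisfy $u,v>0$, $Eu^{-1}\le1$ and $Ev^{-1}\le1$. Then $u+v\ge1$.
\item Let $h\in M_d(\mathcal A)$ and $b\in M_d(\mathcal B)$ be self-adjoint with $h+b>0$. There are hermitian $\Omega,\Sigma\in M_d$ with $K=\Omega+\Sigma>0$ such that
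\[u=K^{-1/2}(h+\Omega)K^{-1/2},\qquad v=K^{-1/2}(b+\Sigma)K^{-1/2}\]
satisfy $u,v>0$, $Eu^{-1}<1$ and $Ev^{-1}<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The free product acts on the Hilbert space $\mathcal H$ spanned by the vacuum and the alternating words in $L^2(\mathcal A)\ominus\C$ and $L^2(\mathcal B)\ominus\C$, see \cite{VDN}. We tensor all spaces with $\C^d$ without changing notation.

(1) Let $Q_{\mathcal A}$ project onto the span of the vacuum and the words whose first letter is not from $\mathcal A$. Then $Q_{\mathcal A}u^{-1}Q_{\mathcal A}=(Eu^{-1})Q_{\mathcal A}\le1$. So $\|Q_{\mathcal A}u^{-1/2}\|\le1$, that is, $u\ge Q_{\mathcal A}$. Likewise $v\ge Q_{\mathcal B}$, and $Q_{\mathcal A}+Q_{\mathcal B}\ge1$.

(2) Let $\mathcal K_{\mathcal A}$ and $\mathcal K_{\mathcal B}$ be spanned by the words whose last letter is from $\mathcal A$ and from $\mathcal B$ respectively. On $\C\oplus\mathcal K_{\mathcal A}\oplus\mathcal K_{\mathcal B}$, the operator $x=h+b$ has the form
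\[x=\begin{pmatrix}Eh+Eb&h_0^*&b_0^*\\h_0&x_{\mathcal A}&0\\b_0&0&x_{\mathcal B}\end{pmatrix}.\]
Put $\Omega=Eb-b_0^*x_{\mathcal B}^{-1}b_0$ and $\Sigma=Eh-h_0^*x_{\mathcal A}^{-1}h_0$. The Schur complement of $x$ onto the vacuum is $K=\Omega+\Sigma$, so $K>0$ and $Ex^{-1}=K^{-1}$.

We also have $\mathcal H=L^2(\mathcal A)\oplus(\mathcal K_{\mathcal B}\otimes L^2(\mathcal A))$. In this decomposition $x$ has diagonal blocks $h+Eb$ and $x_{\mathcal B}\otimes1$, and off-diagonal block $b_0\otimes1$. Its Schur complement onto $L^2(\mathcal A)$ is thus $h+\Omega$. Hence $h+\Omega>0$ and $E(h+\Omega)^{-1}=Ex^{-1}=K^{-1}$. By symmetry the same holds for $b+\Sigma$. This gives the claim with equalities. For strict inequalities, use the $\Omega,\Sigma$ of the pair $h-\epsilon$, $b-\epsilon$, with $\epsilon>0$ small.
\end{proof}

The central step is that part (1) survives when the free projections are replaced by well chosen coordinate projections.

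\begin{proposition}\label{core}
Suppose that $A\to a$ strongly and entrywise, and fix weights $c_j$ and a thin $V$. Let $u$ be a self-adjoint polynomial with coefficients in $M_d$, and let $v_1,\dots,v_r\in M_d$. Assume that
\[u(a)>0,\qquad Eu(a)^{-1}\le1,\qquad v_j>0,\qquad\sum_jc_jv_j^{-1}<1.\]
There is a locally free partition with weights $c_j$, balancing $V$, such that eventually
\[u(A)+\sum_jv_j\otimes P_{S_j}\ge1 .\]
One partition can serve for finitely many choices of $(A,d,u,(v_j))$.
\end{proposition}

\begin{proof}
Choose $\theta,\gamma\in(0,1)$ and then an integer $N\geq 2$ such that
\[v_j>\gamma,\qquad\sum_jc_j(v_j-\gamma)^{-1}\le\theta^2,\qquad\theta+\frac1{N\gamma}\le1 .\]
Put $\omega=1/\theta$. By Corollary \ref{refine}, there is a locally free partition into batches $Y_1,\dots,Y_N$ of weight $1/N$. We split the batches one after another into cells $Y_{t,j}$ of weight $c_j/N$, keeping the partition locally free. After $t$ steps, let
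\[X_t=u(A)-1+\sum_{s\le t}\sum_jv_j\otimes P_{Y_{s,j}}+\omega\sum_{s>t}P_{Y_s}.\]
We maintain that eventually $X_t\ge\delta_t$ for some constant $\delta_t>0$. By strong convergence $u(A)$ is eventually positive, so $X_0\ge\omega-1$.

Suppose that $X=X_{t-1}$ has been constructed, and write $Y=Y_t$. Let $\pi$ be the homomorphism of Lemma \ref{kernel} for the current partition, applied to each block. Then
\[\pi\big(X-(\omega-\gamma)P_Y\big)=u(a)+v-1,\]
where $v$ takes the values $v_j$ on the earlier cells, $\gamma$ on $Y$ and $\omega$ on the later batches. We have $Ev^{-1}\le\theta+1/(N\gamma)\le1$. Lemma \ref{lehner}(1) gives
\begin{equation}\label{freebound}
\pi(X)\ge(\omega-\gamma)\pi(P_Y).
\end{equation}

Let $C=(P_YX^{-1}P_Y)^{-1}$ be the Schur complement of $X$ onto the range of $P_Y$. It is positive and belongs to $M_d(\mathcal C)$. By \eqref{freebound}, $\pi(C)\ge(\omega-\gamma)\pi(P_Y)$. So the positive part
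\[G=\big((\omega-\gamma)P_Y-C\big)_+\]
satisfies $0\le G\le\omega$ and $\pi(G)=0$. By Lemma \ref{kernel}, $G$ is null, and therefore $G^{1/2}$ is thin.

Use Corollary \ref{refine} to split $Y$, balancing both $G^{1/2}$ and $V$. On the range of $P_Y$, put $\beta=\sum_j(v_j-\gamma)\otimes P_{Y_{t,j}}$. Then
\[\|G^{1/2}\beta^{-1}G^{1/2}\|=\Big\|G^{1/2}\Big(\sum_jc_j(v_j-\gamma)^{-1}\otimes P_Y\Big)G^{1/2}\Big\|+o(1)\le\theta^2\omega+o(1).\]
Since $\theta^2\omega=\theta$, this says that $G\le(\theta+o(1))\beta$.

The matrices $X_t$ and $X$ differ only in their diagonal block on $Y$. The Schur complement of $X_t$ onto this block is
\[C-(\omega-\gamma)+\beta\ \ge\ \beta-G\ \ge\ (1-\theta-o(1))\beta .\]
The complementary block is at least $\delta_{t-1}$, and $X_t$ is bounded. So eventually $X_t\ge\delta_t$ for some $\delta_t>0$.

After $N$ steps, take $S_j=\bigcup_tY_{t,j}$. Merging cells preserves local freeness, and $X_N\geq 0$ is the required inequality. For finitely many problems, use common values of $\theta,\gamma,N$ and balance all the matrices $G^{1/2}$ at each step.
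\end{proof}

We finish by linearization, in the manner of Pisier \cite{Pis} and of \cite{HT}.

\begin{proof}[Proof of Theorem \ref{main}]
Consider all pairs consisting of a self-adjoint polynomial $h$ with coefficients in some $M_d$, and a self-adjoint $b=\sum b_j\otimes p_j$, such that $h(a)+b>0$. Restrict the coefficients to have entries in $\mathbb Q+i\mathbb Q$, so that there are countably many pairs. The elements $u,v$ of Lemma \ref{lehner}(2) satisfy $u+v-1=K^{-1/2}(h+b)K^{-1/2}$. So Proposition \ref{core} and a diagonal argument give one locally free partition such that, for every pair,
\begin{equation}\label{cp}
h(A)+\sum_jb_j\otimes P_{S_j}\ge0\quad\text{in }M_d(\mathcal Q).
\end{equation}
The same can be done for finitely many sequences $A$ at once.

By strong convergence, $a\mapsto A$ defines a unital $*$-homomorphism $\mathcal A\to\mathcal Q$. Also $p_j\mapsto P_{S_j}$ defines one on $\C^r$. The two algebras meet only in the scalars, so together these define a linear map $\phi$ on the operator system $\mathcal A+\C^r$. By \eqref{cp} and approximation, $\phi$ is completely positive.

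Represent $\mathcal Q$ faithfully on a Hilbert space. By Arveson's theorem, $\phi$ extends to a unital completely positive map on $\mathcal A*\C^r$. Its multiplicative domain contains $\mathcal A$ and $\C^r$, so the extension is a $*$-homomorphism (see \cite{Pau} for both facts). Hence $\limsup\|w(A,P)\|\le\|w(a,p)\|$ for every $w$. The reverse inequality is \eqref{lower}, and convergence of traces was shown in Lemma \ref{kernel}.
\end{proof}

\begin{remark}\label{extra}
The partition just constructed is locally free, and it can be made to balance any given thin matrix.
\end{remark}

\section{Dilations and optimal pavings}

Theorems \ref{paving} and \ref{positive} assume nothing about the powers of the matrices. We obtain the hypotheses of Theorem \ref{main} by dilating to a much larger space. We use three standard facts.

First, let $p,q$ be free projections of traces $c$ and $\alpha$. The spectrum of $pqp$ on the range of $p$ is $[\lambda_-(\alpha,c),\lambda_+(\alpha,c)]$, together with $0$ if $c>\alpha$ and with $1$ if $c>1-\alpha$ \cite{VDN}.

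Second, under strong convergence the spectrum of a self-adjoint polynomial converges in Hausdorff distance \cite{CM}. This also applies to a compression to the range of $P$, as one sees by adding a large multiple of $1-P$.

Third, let $W,W'$ be independent Haar unitaries of size $M$, let $X$ be a contraction and let $|x|\le1$. By concentration of measure \cite{Mec} and a union bound, the entries of $Wx$, $WXW'$ and $WXW^*-\tr(X)I$ are $O(\sqrt{\log M/M})$ with probability tending to $1$.

\begin{proof}[Proof of Theorem \ref{positive}]
Suppose that there is a sequence of counterexamples with $\mu\to0$. If $n$ were bounded along a subsequence, we would have $\|A_i-\alpha I\|\to0$ along it, and any partition of the right sizes would do. So $n\to\infty$.

Each $A_i$ is a corner of the projection
\[\begin{pmatrix}A_i&\sqrt{A_i-A_i^2}\\\sqrt{A_i-A_i^2}&I-A_i\end{pmatrix}\oplus Q',\]
where $Q'$ is a projection of size $M-n$ and rank $\lfloor\alpha(M-n)\rfloor$. Conjugate by $I_n\oplus W$. If $M$ grows fast enough, the third fact yields projections $Q_i$ of size $n+M$, with upper left corner $A_i$, such that $Q_i-\alpha I$ is null. As $Q_i^2=Q_i$, each sequence $Q_i$ converges strongly and entrywise to a projection of trace $\alpha$.

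Apply Theorem \ref{main} to these $m$ sequences. By Remark \ref{extra}, we may also balance the row that equals $n^{-1/2}$ on $[n]$ and zero elsewhere. The intersections of the cells with $[n]$ then have sizes $(c_j+o(1))n$. By the first two facts, the blocks of the $Q_i$ eventually obey the stated bounds. So do their principal submatrices, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{paving}]
As before, take counterexamples with $\mu\to0$ and $n\to\infty$. Each $T_i$ is a corner of the unitary
\[\begin{pmatrix}T_i&\sqrt{I-T_iT_i^*}\\\sqrt{I-T_i^*T_i}&-T_i^*\end{pmatrix}\oplus I_{M-n}.\]
Multiplying on the left by $I_n\oplus W$ and on the right by $I_n\oplus W'$, we get null unitaries $U_i$ with corners $T_i$.

Proposition \ref{words}, with weights $\frac12,\frac12$, gives a diagonal sign matrix $\Xi$ such that $(\Xi U_i)^k$ is null for all $i$ and all $k\ge1$. So $\Xi U_i$ converges entrywise to a Haar unitary $u$. It also converges strongly, because the spectrum of $u$ is the whole circle. Apply Theorem \ref{main} to these sequences, balancing the same row as before. Since $\Xi$ is diagonal,
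\[\|P_{S_j}U_iP_{S_j}\|^2=\|P_{S_j}\Xi U_iP_{S_j}\|^2\to\|p_j(up_ju^*)p_j\|.\]
The projections $p_j$ and $up_ju^*$ are free and have trace $c_j\le\frac12$. The limit is therefore $\lambda_+(c_j,c_j)=4(c_j-c_j^2)$. Restricting to $[n]$ gives a contradiction.
\end{proof}

\section{Derivatives and induced subgraphs}

\begin{proof}[Proof of Corollary \ref{deriv}]
Let $a$ be the limit of $A$, and let $p$ be a projection of trace $c$ free from $a$. It is known that $\nu_c$ is the distribution of $pap$ on the range of $p$ \cite{HK,AGP}. Apply Theorem \ref{main} with weights $c,1-c$, and take $S=S_1$. The moments of $A_S$ converge to those of $\nu_c$. Its spectrum converges to that of $pap$, which equals $\operatorname{supp}\nu_c$ because the trace is faithful.
\end{proof}

\begin{proof}[Proof of Corollary \ref{graphs}]
Take a sequence of counterexamples whose degrees and girths tend to infinity. Let $B$ be the adjacency matrix, let $J$ be the all ones matrix and put $A=(B-qJ/n)/\sqrt q$. Then $\|A\|\le2$ and
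\[A^k=q^{-k/2}B^k-q^{k/2}J/n\qquad(k\geq 1).\]
Because the girth grows, $n$ exceeds every fixed power of $q$, so the entries of the last term tend to zero. The entries of $B^k$ eventually count walks in the $q$-regular tree. Between vertices at distance $\ell$ there are $O_k(q^{(k-\ell)/2})$ such walks, and the number of closed walks, divided by $q^{k/2}$, tends to the $k$'th moment of the semicircle law on $[-2,2]$. So $A$ converges entrywise and strongly to a semicircular element.

Apply Theorem \ref{main} with equal weights. The free compression of this element by a projection of trace $1/r$ has norm $2/\sqrt r$ \cite{VDN}. Since $B_{S_j}$ is $\sqrt qA_{S_j}$ plus a positive matrix of rank one, the eigenvalue bound eventually holds. By local freeness, the diagonal entries of $AP_{S_j}A$ tend uniformly to $1/r$. Up to $O(q/n)$, the $i$'th of these is the number of neighbours of $i$ in $S_j$ divided by $q$. So the degree bound eventually holds as well, which is a contradiction.
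\end{proof}

\section{Conclusion}

We close by explaining why the partition has to be chosen, and why the constants cannot be improved.

\subsection{Choosing and sampling}\label{sampling}

Fix a $k\times k$ unitary with entries at most $\mu$, and take the direct sum of $L$ copies. If $L$ is much larger than $r^k$, a uniformly random partition into $r$ parts puts some copy entirely inside one part, with high probability. That block has norm $1$. Direct sums of copies also preserve the hypotheses of Theorem \ref{main}, so random partitions do not prove that theorem either. The obstruction is the same as in the Kadison-Singer problem.

\subsection{Tightness of bounds}\label{tight}

\begin{proposition}
For $0<c\le\frac12$ and $\mu,\epsilon>0$, there are arbitrarily large hermitian unitaries $A$ with $|A|_\infty\le\mu$ such that
\[\|A_S\|\ge2\sqrt{c-c^2}-\epsilon\qquad\text{whenever }|S|\ge cn .\]
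\end{proposition}

\begin{proof}
For even $n$, let $A=W(I_{n/2}\oplus-I_{n/2})W^*$ with $W$ a Haar unitary. Then $|A|_\infty\to0$ in probability. It suffices to treat $|S|=\lceil cn\rceil$. For fixed $k$, the mean of $\tr(A_S^{2k})$ does not depend on $S$. By asymptotic freeness \cite{VDN}, it tends to the $2k$'th moment of a law with support $[-2\sqrt{c-c^2},2\sqrt{c-c^2}]$. As a function of $W$, this trace is $O_{k,c}(n^{-1/2})$-Lipschitz in the Hilbert-Schmidt norm. A fixed deviation from the mean thus has probability $e^{-\Omega(n^2)}$ \cite{Mec}. Take $k$ large, and use a union bound over the at most $2^n$ sets $S$.
\end{proof}

So Theorem \ref{paving} is sharp, and a bound on the entries does not move the threshold $c=\frac12$ of Theorem \ref{rav}. Since one of two blocks has size at least $n/2$, three is the least number of blocks that gives a uniform bound below $1$ for matrices with small entries.

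Some hypothesis on the entries is also necessary. The matrices $e_ie_l^*+e_le_i^*$, for $1\le i<l\le r+1$, have no common paving by $r$ blocks of norm less than $1$. Our results do not decide how many blocks are needed for a single hermitian matrix with large entries. We also give no explicit value of $\mu$, and it would be interesting to know whether a power of $\epsilon$ suffices for fixed $m$ and fixed weights.

\section*{Appendix: Proof of Lemma \ref{split}}

We follow \cite{KL} and use induction on $n$, for all $q$ at once. For $n=0$, the mean lies in $K$. Otherwise let $\nu_\pm$ be the laws of $x\pm3w_n$, and define a probability measure on $\R^{q+1}$ by
\[\nu'=\tfrac12(\nu_+\vee\nu_-)\otimes\delta_0+\tfrac12(\nu_+\wedge\nu_-)\otimes\delta_1 .\]
Its mean is $(\Ex x,\beta)$, where $\beta=\frac12(1-d_{TV}(\nu_+,\nu_-))\ge\frac13$. The inequality
\[|s\vee t-s'\vee t'|+|s\wedge t-s'\wedge t'|\le|s-s'|+|t-t'|\]
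shows that translating $\nu'$ by $(6w_k,0)$ moves it by at most $\frac13$ in total variation.

Let $K'$ be the set of $(y,s)$, with $0\le s\le1$, for which there is a closed interval $I\subset[-3,3]$ of length $6s$ with $y+Iw_n\subset K$. This set is closed and convex. It carries $\nu'$: at height $0$ at least one of the points $y\pm3w_n$ lies in $K$, and at height $1$ both do. By induction, $(y,\beta)\in K'$ for some $y=\Ex x+\sum_{k<n}\xi_kw_k$. The corresponding interval lies in $[-3,3]$ and has length at least $2$, so it contains $1$ or $-1$. This gives $\xi_n$. \qed

\end{document}
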